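\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Na}{N_{\rm a}}
\newcommand{\Nb}{\overline{N}_{\rm a}}

\begin{document}

\title{Achievable Average Dwell Times for Switching\\ Among Multiple Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which average dwell times can be achieved, by the choice of controllers, when a smooth nonlinear plant is switched among finitely many equilibria under open state constraints and open convex input constraints. The controllers are locally Lipschitz and time-invariant, and they share a state that is never reset. Under small disturbances, they must keep the closed loop bounded, admissible, and in the basin of the active equilibrium. For equilibria with controllable linearizations, some average dwell time with chatter bound at least two is achievable if and only if the equilibria are joined by a family of admissible periodic trajectories with controllable linearizations. Two controller states and one average dwell time then serve all chatter bounds. For two equilibria, passing from chatter bound two to all chatter bounds multiplies the optimal average dwell time by at most three, and three is the best constant valid for all plants. We also give a lower bound on the average dwell time that holds for every such design. Finally, for control-affine plants whose admissible equilibria all have controllable linearizations, arbitrary switching is achievable if and only if the given equilibria are connected through admissible equilibria.
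\end{abstract}

\section{Introduction}

A common way to obtain a variety of behaviors from one plant is to design a controller for each behavior and let an external signal select the active one. The closed loop is then a switched system, and it may be unstable even though all its subsystems are stable \cite{liberzon}. The usual remedy is an average dwell-time constraint \cite{hm99}. This limits the long-run switching rate while allowing bursts of fast switches, whose length is set by a chatter bound. For subsystems with a common equilibrium, the theory includes input-to-state stability (ISS) \cite{vu} and converse Lyapunov theorems \cite{dt}.

When the controllers regulate the plant to different equilibria, the appropriate goal is boundedness. Dwell-time conditions for it appear in \cite{alpcan,makarenkov}, limit sets under slow switching are described in \cite{baradaran}, and affine subsystems are treated in \cite{dej}. Our starting point is the work of Veer and Poulakakis \cite{vp}. They prove ultimate boundedness under disturbances and average dwell-time switching, provided that the subsystems have ISS-Lyapunov functions that are comparable at infinity. Their average dwell-time bound is independent of the chatter bound, while the level of their trapping set can grow exponentially with it. All these results take the subsystems as given. If no dwell time is found, or if the trapping set is unacceptably large, they do not tell whether other controllers would succeed.

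That question is natural in the application behind \cite{vp}, the composition of robot motion primitives \cite{burridge}. There, the plant and the constraints are fixed, and the controllers are to be designed. Several design methods are available. For linear plants, suitable realizations of stabilizing controllers tolerate arbitrary switching \cite{hm02}. Reference governors \cite{garone} and quasi-static deformations \cite{ct} move the state along a connected set of equilibria, a continuum of limit cycles is used for gait transitions in \cite{vmp}, and the filters of \cite{lishkova} keep the state in several basins at once. In the opposite direction, continuity is known to obstruct stabilization and safety \cite{kk}, as well as making decisions in bounded time \cite{lamport}. We are not aware of an earlier characterization of the plants for which an average dwell time can be achieved.

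This paper gives such a characterization for locally Lipschitz, time-invariant controllers without resets. If the equilibria have controllable linearizations, an average dwell time with chatter bound at least two is achievable exactly when they can be deformed into one another through admissible periodic trajectories with controllable linearizations (Theorem~\ref{thm:criterion}). The periods at which a deformation exists bound the average dwell time of every design from below (Theorem~\ref{thm:lower}). For control-affine plants whose admissible equilibria all have controllable linearizations, letting the period tend to zero yields an exact criterion for arbitrary switching (Corollary~\ref{cor:arbitrary}). Finally, for two equilibria, we determine the worst-case cost of long bursts: tolerating all chatter bounds, rather than chatter bound two, costs a factor of three in the average dwell time (Theorem~\ref{thm:three}).

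Section~\ref{sec:main} states these results. Section~\ref{sec:constructions} describes the controllers and the associated bounds, and Section~\ref{sec:proofs} contains the proofs. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|d\|_\infty$ for the supremum norm of a disturbance $d$, which is always piecewise continuous. Smooth means $C^\infty$, and a \emph{continuum} is a compact connected set. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and $\operatorname{sat}(y):=\max\{-1,\min\{1,y\}\}$.

\section{Main Results}
\label{sec:main}

This section formulates the design problem, and then addresses the existence and the size of an achievable average dwell time.

\subsection{Controller Libraries and Safety}

Consider the plant
\begin{equation}\label{eq:plant}
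\dot x=f(x,u),
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ is smooth. Let $\X\subseteq\R^n$ be open, and let $\U\subseteq\R^m$ be open and convex. A trajectory is \emph{admissible} if it stays in $\X$ and its input is measurable with values in a compact subset of $\U$. It is \emph{regular} if the linearization of \eqref{eq:plant} along it is controllable. Let
\[
\mathcal E:=\{(x,u)\in\X\times\U~|~f(x,u)=0\},
\]
and fix \emph{targets} $(x_p^*,u_p^*)\in\mathcal E$, indexed by $p\in\mathcal P:=\{0,\dots,P\}$.

\begin{definition}\label{def:library}
A \emph{library} is a family of controllers $u=k_p(x,z)$, $\dot z=g_p(x,z)$, $p\in\mathcal P$, with a common state $z\in\R^{n_z}$, $n_z\geq0$. The maps $k_p$ and $g_p$ are locally Lipschitz, and $k_p$ takes values in $\U$. Each closed-loop vector field $F_p$ has an asymptotically stable equilibrium $\xi_p^*=(x_p^*,z_p^*)$ with $k_p(\xi_p^*)=u_p^*$.
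\end{definition}

We denote the flow of $F_p$ by $\phi_p^t$. A piecewise constant, right-continuous signal $\sigma:[0,\infty)\to\mathcal P$ produces the switched system
\begin{equation}\label{eq:switched}
\dot\xi=F_{\sigma(t)}(\xi)+d(t),\qquad \xi=(x,z).
\end{equation}
A solution \emph{starts at rest} if $\xi(0)=\xi^*_{\sigma(0)}$.

\begin{definition}
The class $\Sw(\Na,N_0)$, with \emph{average dwell time} $\Na>0$ and \emph{chatter bound} $N_0\geq1$, consists of the signals that switch at most $N_0+(t-\underline t)/\Na$ times on each interval $[\underline t,t)$.
\end{definition}

\begin{definition}\label{def:safe}
A library is \emph{safe} for a class $\Sw$ of signals if there exist $\varepsilon>0$ and compact sets $\M_p\subset\X\times\R^{n_z}$ such that:
\begin{enumerate}[(i)]
\item $\M_p$ lies in the basin of attraction of $\xi_p^*$ under $F_p$;
\item every solution of \eqref{eq:switched} that starts at rest, with $\sigma\in\Sw$ and $\|d\|_\infty\leq\varepsilon$, satisfies $\xi(t)\in\M_{\sigma(t)}$ for all $t\geq0$.
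\end{enumerate}
\end{definition}

This is a local version of the practical stability property in \cite{vp}, where the ISS assumption makes (i) automatic. Note that the controller state must remain bounded, and that the disturbance acts on it too. A supervisor with discrete logic, which could simply postpone switching requests, is not a library.

\subsection{Existence of an Average Dwell Time}

The criterion refers only to the plant, the constraints, and the targets.

\begin{definition}\label{def:connection}
A \emph{periodic connection} is a smooth map $(\bar x,\bar u):\R^2\to\X\times\U$ of two variables $(s,\theta)$, periodic in $\theta$ with some period $T>0$, such that $\partial_\theta\bar x=f(\bar x,\bar u)$, each trajectory $(\bar x,\bar u)(s,\cdot)$ is regular on $[0,T]$, and $(\bar x,\bar u)(p,\cdot)\equiv(x_p^*,u_p^*)$ for all $p\in\mathcal P$.
\end{definition}

By a \emph{primitive} for target $p$ we mean a smooth feedback $\kappa_p:\R^n\to\U$ with $\kappa_p(x_p^*)=u_p^*$ whose closed loop has a Hurwitz Jacobian at $x_p^*$. A primitive exists whenever the linearization at the target is controllable.

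\begin{theorem}\label{thm:criterion}
Assume that the linearization of \eqref{eq:plant} at each target is controllable. Then the following are equivalent:
\begin{enumerate}[(i)]
\item there is a library for which every undisturbed solution that starts at rest and switches at most twice keeps $x$ in $\X$ and converges to the equilibrium of its last mode;
\item some library is safe for $\Sw(\Na,2)$ for some $\Na>0$;
\item there exist $\Nb>0$ and a smooth library with $n_z=2$ that is safe for $\Sw(\Nb,N_0)$ for every $N_0\geq1$;
\item the targets admit a periodic connection.
\end{enumerate}
Given any primitives $\kappa_p$, the library in (iii) can be chosen so that $u=\kappa_p(x)$ near $\xi_p^*$, and so that solutions starting at rest keep $x$ in one compact subset of $\X$ under small disturbances and all switching signals.
\end{theorem}

The necessity of (iv) covers controllers of every order. In the design for (iii), the bound on the plant state does not depend on $N_0$. The dwell-time constraint serves only to bound one controller state, and that bound is linear in $N_0$.

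One globally stabilizing primitive is enough to make the design global. To state this as in \cite{vp}, replace \eqref{eq:plant} by $\dot x=f(x,u)+\Delta(x,d)$, with $\Delta$ smooth and $\Delta(x,0)=0$, and let no disturbance act on $z$.

\begin{corollary}\label{cor:global}
Assume that the linearization at each target is controllable. Suppose that a periodic connection exists, and that some primitive $\kappa_0$ renders the disturbed plant ISS with respect to $x_0^*$, with comparison functions $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$. Then the library in Theorem~\ref{thm:criterion}(iii) can be chosen so that each $\xi_p^*$ is globally asymptotically stable under $F_p$ and, for some $c,\bar d>0$:
\begin{enumerate}[(i)]
\item for all initial states, all switching signals, and all bounded $d$,
\[
\|x(t)-x_0^*\|\leq\beta(\|x(0)-x_0^*\|,t)+\alpha(\|d\|_\infty)+c;
\]
\item for each $N_0$, the solutions with $\sigma\in\Sw(\Nb,N_0)$ and $\|d\|_\infty\leq\bar d$ are uniformly bounded, and uniformly ultimately bounded in a compact subset of $\X\times\R^2$.
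\end{enumerate}
Conversely, a periodic connection exists if some library has globally asymptotically stable subsystems and, for some $\Na$, all its undisturbed solutions with $\sigma\in\Sw(\Na,2)$ converge to one compact subset of $\X\times\R^{n_z}$.
\end{corollary}

\subsection{Size of the Average Dwell Time}

A \emph{$T$-loop} is an admissible trajectory on $[0,T]$ with $x(T)=x(0)$, regarded as a point $(x(0),u)$ of $\R^n\times L^1$. The constant loop at a target is its \emph{rest loop}. In a continuum of loops, all inputs are required to take values in one compact subset of $\U$. The trajectories then vary continuously in the uniform norm.

\begin{theorem}\label{thm:lower}
If some library is safe for $\Sw(\Na,2)$, then for every $T>2\Na$ there is a continuum of $T$-loops that contains the rest loops of all targets. Thus, if no such continuum exists for a period $T$, every library that is safe for $\Sw(\Na,2)$ has $\Na\geq T/2$.
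\end{theorem}

No controllability is assumed here. In Example~3 below, this bound equals the optimal average dwell time.

\begin{corollary}\label{cor:arbitrary}
Assume that $f$ is affine in $u$ and that the linearization at every point of $\mathcal E$ is controllable. Then some library is safe for the class of all switching signals if and only if the targets lie in one connected component of $\mathcal E$. One controller state suffices.
\end{corollary}

By Theorem~\ref{thm:criterion}, chatter bound two decides whether all chatter bounds can be tolerated. The next result shows that, for two targets, it also determines the necessary average dwell time up to a universal factor.

\begin{theorem}\label{thm:three}
Let there be two targets.
\begin{enumerate}[(i)]
\item If a library is safe for $\Sw(\Na,2)$ and $C>3$, then there is a library with two more states that is safe for $\Sw(C\Na,N_0)$ for every $N_0\geq1$.
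\item For every $C\in(0,3)$ there exist a controllable linear plant, sets $\X$ and $\U$, two targets, and a number $N_0$ such that some library is safe for $\Sw(1,2)$, but no library is safe for $\Sw(C,N_0)$.
\end{enumerate}
\end{theorem}

\section{Controller Constructions and Explicit Bounds}
\label{sec:constructions}

Both designs use a scheduling variable $s$ that follows the switching signal, and a clock $\theta$ that drives an oscillation while $s$ is between targets. A free-running clock would prevent the subsystems from having equilibria. We therefore let $\theta$ be real-valued and rewind it whenever $s$ is near a target, where its value has no effect on the plant.

\subsection{The Clock}

\begin{lemma}\label{lem:clock}
Let $\dot\theta=-\omega(t)\theta+w(t)$ with $0\leq\omega\leq1$ and $|w|\leq2$. Suppose that $\omega(t)=1$ whenever $t\geq\tau$ and $\sigma$ is constant on $[t-\tau,t]$. If $\sigma\in\Sw(\Na,N_0)$ and $\Na>\tau$, then
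\begin{equation}\label{eq:clock}
|\theta(t)|\leq e^{b-\lambda t}|\theta(0)|+\frac{2(b+1)}{\lambda},\qquad \lambda:=1-\frac{\tau}{\Na},\quad b:=\tau(N_0+1).
\end{equation}
\end{lemma}

\begin{proof}
On an interval of length $h$ with $N$ switches, the integral of $\omega$ is at least $h-\tau(N+1)\geq\lambda h-b$. It is also nonnegative. Now use variation of constants and $\int_0^\infty\min\{1,e^{b-\lambda h}\}\,dh=(b+1)/\lambda$.
\end{proof}

\subsection{Tracking a Periodic Connection}
\label{subsec:tracking}

Let a periodic connection and primitives $\kappa_p$ be given. After a smooth change of the parameter $s$, we may assume that $(\bar x,\bar u)=(x_p^*,u_p^*)$ for $|s-p|\leq1/3$, and that $(\bar x,\bar u)$ is constant for $s\leq0$ and for $s\geq P$. Let $A$ and $B$ be the Jacobians of $f$ in $x$ and $u$ at $(\bar x,\bar u)$, and let $\Phi_s$ be the transition matrix of $A(s,\cdot)$. For $\mu>\sup\|A\|$, consider the standard weighted Gramian
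\[
Q^\circ(s,\theta):=\int_\theta^\infty e^{-2\mu(t-\theta)}\,\Phi_s(\theta,t)B(s,t)B(s,t)^{\rm T}\Phi_s(\theta,t)^{\rm T}\,dt.
\]
It is smooth, periodic in $\theta$, positive definite by regularity, and constant for $|s-p|\leq1/3$. Differentiation shows that $(Q,Y)=(Q^\circ,-B^{\rm T})$ satisfies
\begin{equation}\label{eq:lmi}
AQ+QA^{\rm T}+BY+Y^{\rm T}B^{\rm T}-\partial_\theta Q\preceq-2\mu Q.
\end{equation}
Put $K_p:=D\kappa_p(x_p^*)$. After decreasing $\mu>0$ in \eqref{eq:lmi}, there are constant matrices $Q_p\succ0$ such that $(Q_p,K_pQ_p)$ satisfies \eqref{eq:lmi} for $|s-p|\leq1/3$.

Choose smooth functions $\omega_p:\R\to[0,1]$ equal to $1$ for $|s-p|\leq1/4$ and to $0$ for $|s-p|\geq1/3$, and let $\omega:=\sum_p\omega_p$. Since \eqref{eq:lmi} is linear in $(Q,Y)$, it holds for
\[
(Q,Y):=(1-\omega)(Q^\circ,-B^{\rm T})+\sum_p\omega_p\,(Q_p,K_pQ_p).
\]
Define $K:=YQ^{-1}$, $e:=x-\bar x(s,\theta)$, $\rho:=e^{\rm T}Q^{-1}e$, and
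\[
\kappa:=\bar u+Ke+\sum_p\omega_p(s)\big[\kappa_p(x)-u_p^*-K_p(x-x_p^*)\big].
\]
The last sum is $O(\|e\|^2)$, and $\kappa=\kappa_p(x)$ for $|s-p|\leq1/4$.

For $r>0$, take smooth cutoffs $\chi,\varphi$ with values in $[0,1]$ such that $\chi=1$ on $[0,r^2]$, $\chi=0$ on $[2r^2,\infty)$, $\varphi=1$ on $[0,r^2/2]$, and $\varphi=0$ on $[r^2,\infty)$. The library is
\begin{equation}\label{eq:tracking}
\begin{aligned}
u&=\chi(\rho)\kappa+(1-\chi(\rho))\kappa_0(x),\\
\dot s&=\eta\,(\varphi(\rho)\sigma-s),\\
\dot\theta&=1-\omega(s)-\omega(s)\theta.
\end{aligned}
\end{equation}
The constants $r,\eta>0$ are fixed in the proof of Theorem~\ref{thm:criterion}, which gives
\begin{equation}\label{eq:Nbar}
\Nb=2\tau,\qquad \tau:=\eta^{-1}\ln(8P+8).
\end{equation}

\subsection{Modulating an Existing Library}
\label{subsec:pwm}

For Theorem~\ref{thm:three}, label the two modes by $\pm1$ and scale time so that $\Na=1$. We feed the given library with a pulse-width modulated signal. The carrier is the triangular wave
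\[
\Lambda(\theta):=\operatorname{dist}(\theta,2\mathbb Z)-\tfrac12,
\]
which has slopes $\pm1$ and range $[-1/2,1/2]$.

Let $\nu,\delta>0$ be small, and put $R:=3/2+2\nu$. In this construction, $\omega:\R\to[0,1]$ is a smooth function equal to $0$ for $|s|\leq3/2$ and to $1$ for $|s|\geq3/2+\nu$. The new library is
\begin{equation}\label{eq:pwm}
\begin{aligned}
\dot s&=(1-5\nu)\operatorname{sat}\big((\sigma R-s)/\nu\big), &
u&=\psi k_{1}+(1-\psi)k_{-1},\\
\dot\theta&=(1-2\nu)(1-\omega(s))-\omega(s)\theta,\qquad &
\dot z&=\psi g_{1}+(1-\psi)g_{-1},
\end{aligned}
\end{equation}
where $\psi:=\frac12+\frac12\operatorname{sat}((s-\Lambda(\theta))/\delta)$. For sufficiently small $\delta$, it tolerates every average dwell time larger than
\begin{equation}\label{eq:tau3}
\tau:=\frac{3+4\nu}{1-6\nu}.
\end{equation}

\section{Proofs}
\label{sec:proofs}

The three theorems are proved in turn. Each proof uses a lemma that is established in an appendix.

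\subsection{Existence of an Average Dwell Time}

\begin{lemma}\label{lem:smooth}
If a continuum of regular $T$-loops contains all the rest loops, then the targets admit a periodic connection.
\end{lemma}

The proof is in Appendix~\ref{app:smooth}.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Clearly (iii) implies (ii). Signals with at most two switches belong to $\Sw(\Na,2)$, so (ii) implies (i).

\emph{(i) implies (iv).} Let $u_\xi$ be the input generated on $[0,1]$ by mode $q$ from the initial state $\xi$. Controllability and the implicit function theorem give, for $\xi$ near $\xi_q^*$ and $y$ near $x_q^*$, an admissible regular trajectory on $[0,1]$ from the $x$-component of $\xi$ to $y$. It depends continuously on $(\xi,y)$, and its input is $u_\xi$ whenever $u_\xi$ already leads to $y$. Call it the \emph{$q$-connector} from $\xi$ to $y$.

Fix $p\neq q$. Put $\zeta(h):=\phi_q^h(\xi_p^*)$ and $\zeta(\infty):=\xi_q^*$, and let $\zeta_x$ be the $x$-component. By (i), $\zeta$ is continuous on $[0,\infty]$ and $\zeta_x$ takes values in $\X$. Moreover, mode $p$ brings each $\zeta(h)$ to $\xi_p^*$ with $x$ remaining in $\X$. Convergence is uniform on compact subsets of a basin. We may therefore choose $L$, the same for all pairs $(p,q)$, so that $\zeta([L,\infty])$ and $\phi_p^L(\zeta([0,\infty]))$ lie where the respective connectors are defined.

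For $h\in[0,\infty]$, define two plant trajectories of duration $L+1$.
\begin{itemize}
\item The trajectory $\mathrm{out}^{pq}_h$ goes from $x_p^*$ to $\zeta_x(h)$. If $h\leq L+1$, it rests for time $L+1-h$ and then follows $\zeta_x$ on $[0,h]$. If $h\geq L+1$, it follows $\zeta_x$ on $[0,L]$ and then the $q$-connector from $\zeta(L)$ to $\zeta_x(h)$. The two definitions agree at $h=L+1$.
\item The trajectory $\mathrm{back}^{pq}_h$ follows mode $p$ from $\zeta(h)$ for time $L$, and then the $p$-connector to $x_p^*$.
\end{itemize}
Their concatenation is a loop of period $T=2L+2$ that depends continuously on $h$. It is regular because it contains a connector, and at $h=0$ it is the rest loop of $p$.

By construction, $\mathrm{out}^{pq}_\infty=\mathrm{back}^{qp}_\infty$. Hence the loops obtained at $h=\infty$ from $(p,q)$ and from $(q,p)$ differ by a time shift of $T/2$. The intermediate shifts form a continuous path of loops. Each is regular, since at least one of its two connectors is not cut by the initial time. We have thus joined the rest loops of $p$ and $q$ through regular $T$-loops, and Lemma~\ref{lem:smooth} gives (iv).

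\emph{(iv) implies (iii).} Use \eqref{eq:tracking}. Take $r\leq1$ so small that $\rho\leq2r^2$ implies $\kappa\in\U$ and $x\in\X_0$, for some compact $\X_0\subset\X$. Let $\|d\|_\infty\leq\varepsilon\leq\min\{1,\eta/8\}$. The interval $I:=[-1,P+1]$ is then forward invariant for $s$.

Wherever $\omega(s)\neq0$, both $\bar x$ and $Q$ are independent of $\theta$. When differentiating them along a solution, we may therefore replace $\dot\theta$ by $1$ plus the disturbance on $\theta$. For $s\in I$ and $\rho\leq r^2$, this gives
\[
\dot e=(A+BK)e+O(\|e\|^2+\eta+\varepsilon),\qquad \dot Q=\partial_\theta Q+O(\eta+\varepsilon).
\]
The estimates are uniform in $\theta$ by periodicity. By \eqref{eq:lmi},
\begin{equation}\label{eq:rho}
\dot\rho\leq-2\mu\rho+c_1\rho^{3/2}+c_1(\eta+\varepsilon)\rho^{1/2},
\end{equation}
where $c_1$ does not depend on $r$, $\eta$, $\varepsilon$, or $\sigma$. Choose $r$, and then $\eta$ and $\varepsilon$, so that $c_1r\leq\mu$ and $c_1(\eta+\varepsilon)\leq\mu r/4$. Then
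\begin{equation}\label{eq:shell}
\dot\rho\leq-\mu\rho/2\qquad\text{for } s\in I,\quad r^2/4\leq\rho\leq r^2.
\end{equation}
Consequently, $\mathcal T:=\{s\in I,\ \rho\leq r^2/2\}$ is forward invariant under all switching signals. On this set, $x\in\X_0$ and $\varphi(\rho)=1$.

If mode $p$ has been active in $\mathcal T$ for the time $\tau$ in \eqref{eq:Nbar}, then $|s-p|\leq(P+1)e^{-\eta\tau}+1/8=1/4$, so $\omega(s)=1$. Put $\xi_p^*:=(x_p^*,p,0)$. By Lemma~\ref{lem:clock}, solutions that start at rest with $\sigma\in\Sw(\Nb,N_0)$ remain in the compact set $\mathcal T\cap\{|\theta|\leq4(b+1)\}$, which we take as $\M_p$ for every $p$.

It remains to check the basins. Near $\xi_p^*$, mode $p$ reads $u=\kappa_p(x)$, $\dot s=\eta(p-s)$, $\dot\theta=-\theta$, so $\xi_p^*$ is exponentially stable. Along an undisturbed solution of mode $p$ in $\mathcal T$ we have $s\to p$. Eventually $\bar x$ and $Q$ are constant, the last term of \eqref{eq:rho} is absent, and $\dot\theta=-\theta$. Thus $\rho\to0$ and $\theta\to0$, and $\mathcal T$ lies in the basin of $\xi_p^*$.
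\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Use \eqref{eq:tracking} with the given $\kappa_0$. Outside $\X_0$ we have $u=\kappa_0(x)$. Apply the ISS estimate from the last time at which $x\in\X_0$, or from time $0$ if there is none. This proves (i). Since $s$ is bounded and $|\theta|$ grows at most linearly, solutions exist for all time.

Choose $\bar d$ so that $\|\Delta(x,d)\|\leq\varepsilon$ for $x\in\X_0$ and $\|d\|\leq\bar d$, and so that $\rho<r^2$ whenever $|s|\leq1/4$ and $\|x-x_0^*\|\leq2\alpha(\bar d)$. The variable $s$ enters $I$ and stays there. As long as $\rho>r^2$, we have $\dot s=-\eta s$. If this persists, then $|s|\leq1/4$ eventually, so $u=\kappa_0(x)$, and ISS forces $\rho<r^2$. Hence every solution reaches $\{s\in I,\ \rho\leq r^2\}$, and then reaches $\mathcal T$ by \eqref{eq:shell}. The time needed is bounded uniformly in $\sigma$, in $\|d\|_\infty\leq\bar d$, and on bounded sets of initial states. Global asymptotic stability follows, and Lemma~\ref{lem:clock}, applied from the entry time, gives (ii).

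For the converse, take a solution that starts at rest and switches at most twice. Repeat longer and longer initial pieces of its signal, returning to the initial mode between repetitions. If the waiting times before and after each return are long enough, the new signal lies in $\Sw(\Na,2)$, and the repetitions start ever closer to the rest state. Every point of the original solution is then a limit point of the new one, so it lies in the attracting compact set. Thus condition (i) of Theorem~\ref{thm:criterion} holds.
\end{proof}

\subsection{The Lower Bound}

Let $\mathcal A$ be a compact metric space, and let $\{\sigma_a\}_{a\in\mathcal A}$ be a family of $T$-periodic signals that is continuous in $L^1[0,T]$. Call $(a,\xi)$ a \emph{periodic pair} if the undisturbed solution from $\xi$ under $\sigma_a$ is $T$-periodic.

\begin{lemma}\label{lem:isolate}
Let a library be safe for $\Sw$, and let $\sigma_{a_0}\equiv p$. Suppose that there exist $\delta>0$ and an integer $M\geq1$ such that, for every sequence $a_0,a_1,\dots$ with $\operatorname{dist}(a_i,a_{i+1})<\delta$, the concatenation of the blocks $\sigma_{a_i}|_{[0,MT)}$ belongs to $\Sw$. Then the set of periodic pairs has a compact, relatively open subset $\Z$ that contains $(a_0,\xi_p^*)$ and whose solutions stay in $\bigcup_q\M_q$. Moreover, if $(a,\xi)\in\Z$ and $\sigma_a\equiv q$, then $\xi=\xi_q^*$.
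\end{lemma}

The proof is in Appendix~\ref{app:isolate}. We also use the Leray--Schauder continuation theorem \cite{mawhin}. It states that if $O\subset[0,1]\times\R^N$ is bounded and relatively open, $H:\overline O\to\R^N$ is continuous with no zeros on $\overline O\setminus O$, and $H(0,\cdot)$ has nonzero degree on the slice of $O$ at $0$, then some continuum of zeros of $H$ meets the slices at both $0$ and $1$.

For every $t>0$, the map $\xi\mapsto\xi-\phi_p^t(\xi)$ has local degree $1$ at $\xi_p^*$. Indeed, it has no other zero in the basin, and it tends to $\xi\mapsto\xi-\xi_p^*$ uniformly on a small ball as $t\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $p\neq q$. For $a\in[0,1]$, let $\sigma_a$ equal $p$ on $[0,(1-a)T)$ and $q$ on $[(1-a)T,T)$. Take $a_0=0$, $M=1$, and $\delta=1-2\Na/T$. In a concatenation as in Lemma~\ref{lem:isolate}, every switching time belongs to one of the sequences $iT$ and $(i+1-a_i)T$. Both have gaps of at least $2\Na$, so the concatenation lies in $\Sw(\Na,2)$.

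Apply the continuation theorem to
\[
H(a,\xi):=\xi-\phi_q^{aT}\big(\phi_p^{(1-a)T}(\xi)\big)
\]
on a small neighborhood of $\Z$ whose closure contains no other zeros. This gives a continuum $\mathcal C_T\subseteq\Z$ containing $(0,\xi_p^*)$ and $(1,\xi_q^*)$. Its plant trajectories form a continuum of $T$-loops that joins the rest loops of $p$ and $q$. Taking the union over $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arbitrary}]
If a library is safe for all signals, the continua $\mathcal C_T$ exist for all $T>0$, and their solutions lie in one compact set. Along a sequence $T\to0$, they converge in the Hausdorff metric to a continuum $\mathcal C$ containing $(0,\xi_p^*)$ and $(1,\xi_q^*)$. Averaging the differential equation over one period gives $(1-a)F_p(\xi)+aF_q(\xi)=O(T)$ on $\mathcal C_T$, so this expression vanishes on $\mathcal C$. Since $f$ is affine in $u$ and $\U$ is convex, the map
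\[
(a,\xi)\mapsto\big(x,(1-a)k_p(\xi)+ak_q(\xi)\big)
\]
sends $\mathcal C$ to a connected subset of $\mathcal E$ containing both targets.

Conversely, controllability makes $\mathcal E$ a smooth manifold, so targets in one component lie on a smooth curve in $\mathcal E$. This curve is a periodic connection that does not depend on $\theta$. The state $\theta$ can then be deleted from \eqref{eq:tracking}, and $\mathcal T$ becomes a compact set that is invariant under all signals.
\end{proof}

\subsection{The Factor Three}

A signal belongs to $\Sw(1,2)$ exactly when any $j$ consecutive switching times span an interval of length at least $j-2$.

\begin{proof}[Proof of Theorem~\ref{thm:three}(i)]
Use \eqref{eq:pwm}. Take $\nu\in(0,1/6)$ so small that $\tau<C$ in \eqref{eq:tau3}, and let $\delta<1/2$ and $\|d\|_\infty\leq\nu$. The points $(\xi_p^*,pR,0)$, $p=\pm1$, are asymptotically stable equilibria of the new subsystems. Consider a solution that starts at rest, under an arbitrary signal $\sigma$, and let $\tilde\sigma$ be the right-continuous version of $\operatorname{sign}(s-\Lambda(\theta))$.

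\emph{Step 1: $\tilde\sigma\in\Sw(1,2)$.} We always have $|\dot s|\leq1-4\nu$. Call a maximal interval on which $|s|<3/2$ an \emph{epoch}. During an epoch, $1-3\nu\leq\dot\theta\leq1$. On each monotone branch of the carrier, $s-\Lambda(\theta)$ is therefore monotone with speed at least $\nu$, and it has at most one zero. A complete branch lasts at least one time unit. Hence $j$ consecutive switches of $\tilde\sigma$ in one epoch span at least $j-2$.

Switches of $\tilde\sigma$ occur only when $|s|\leq1/2$, so switches in different epochs are at least $2$ apart. If $j$ consecutive switches fall into $E$ epochs, in groups of sizes $j_1,\dots,j_E$, they span at least
\[
\sum_{i=1}^E(j_i-2)+2(E-1)=j-2.
\]

\emph{Step 2: the original state $\xi=(x,z)$ stays near $\M_{\tilde\sigma(t)}$.} Write $\dot\xi=F_{\tilde\sigma}(\xi)+d_\xi+w$, where $d_\xi$ is the disturbance on $\xi$. The term $w$ vanishes unless $|s-\Lambda(\theta)|<\delta$. An interval of length $1/2$ containing such a time lies in one epoch and meets at most two branches. It therefore contains a set of such times of measure at most $4\delta/\nu$.

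Let $\dot y=-y+w$ with $y(0)=0$. As long as $\xi$ stays within distance $1$ of $\M_1\cup\M_{-1}$, we get $\|y\|\leq c_2\delta$, with $c_2$ independent of $\delta$. The difference $\xi-y$ starts at rest and solves \eqref{eq:switched} with signal $\tilde\sigma$ and disturbance
\[
d_\xi+y+F_{\tilde\sigma}(\xi)-F_{\tilde\sigma}(\xi-y).
\]
For small $\delta$ and $\|d\|_\infty$, this disturbance is within the margin $\varepsilon$ of the given library, so $\xi-y\in\M_{\tilde\sigma(t)}$. By continuation, $\xi(t)$ lies in the closed $c_2\delta$-neighborhood $\M'_{\tilde\sigma(t)}$ of $\M_{\tilde\sigma(t)}$ for all $t$. Decrease $\delta$ so that each $\M_p'$ lies in $\X\times\R^{n_z}$ and in the basin of $\xi_p^*$.

\emph{Step 3: safety.} We have $|s|\leq R+\nu$. While $\sigma=p$, the quantity $ps$ increases at rate at least $1-6\nu$ until it reaches $R-\nu$, and it does not fall below that value afterwards. This takes at most the time $\tau$, after which $\omega(s)=1$ and $\tilde\sigma=p$. For $\sigma\in\Sw(C,N_0)$, Lemma~\ref{lem:clock} now bounds $\theta$. The closure of the reachable set is thus compact, with $x\in\X$ on it.

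From any reachable state, holding mode $p$ without disturbance for time $\tau$ leads to $\xi\in\M_p'$ and $ps\geq R-\nu$. By continuity, this also holds on the closure. From then on, $\dot\xi=F_p(\xi)$, $s\to pR$, and $\theta\to0$. Hence the closure lies in the basins of both new equilibria, and it serves as both sets in Definition~\ref{def:safe}.
\end{proof}

Part (ii) rests on a comparison of dimensions. Signals with at most $2j$ switches per period can be parametrized by a sphere of dimension $2j$. In contrast, the $T$-periodic signals in $\Sw(1,2)$ behave like a space of dimension about $T/3$, although they may switch $T$ times per period.

To make this precise, fix an integer $J\geq1$, put $T:=6J-2$, and choose a prime $\ell>T$. Let the generator $\mathsf g$ of $\mathbb Z_\ell$ act on $T$-periodic functions by $u\mapsto u(\cdot+T/\ell)$. Let $V_j$ be $\mathbb C^j$, with $\mathsf g$ multiplying the $i$-th coordinate by $\exp(2\pi\mathrm{i}\,i/\ell)$, and let $\mathsf g$ act trivially on $\R$. Denote by $\Sigma$ the set of signals $\R\to\{\pm1\}$ that satisfy the switching bound of $\Sw(1,2)$, and by $\Sigma_T$ its $T$-periodic elements. Both sets are compact in $L^1_{\rm loc}$.

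\begin{lemma}\label{lem:map}
There is a continuous $\mathbb Z_\ell$-equivariant map $\Psi$ from $\Sigma_T$ to the unit sphere of $\R\oplus V_J$ that sends the constant signals $\pm1$ to $(\pm1,0)$.
\end{lemma}

The proof is in Appendix~\ref{app:map}. We also use the following classical congruence; see \cite{komiya}. Let $\mathbb Z_\ell$ act orthogonally on a Euclidean space $W$, let $O\subset W$ be bounded, open, and invariant, and let $H:\overline O\to W$ be continuous, equivariant, and nonzero on $\partial O$. Then the degree of $H$ is congruent modulo $\ell$ to the degree of its restriction to the fixed subspace.

\begin{proof}[Proof of Theorem~\ref{thm:three}(ii)]
Since $C<3$, we can choose $J$ so that
\begin{equation}\label{eq:J}
2(J+1)C<T=6J-2.
\end{equation}
The $T$-periodic measurable inputs with $|u|\leq2$ form a compact metrizable space in the weak-$*$ topology, and $\Sigma_T$ is embedded in it as a closed subset. By Tietze's theorem and averaging over $\mathbb Z_\ell$, extend $\Psi$ to a continuous equivariant map $\Psi=(\Psi_0,\Psi')$ from this space to $\R\oplus V_J$.

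\emph{Step 1: the plant.} Take $\U=(-2,2)$ and the controllable plant
\[
\dot x_i=-i\,x_i+u,\qquad i=1,\dots,n.
\]
The targets are its equilibria for $u=\pm1$. Put $I_i(u):=\int_{-\infty}^0e^{it}u(t)\,dt$ for the integers $i\geq1$, and let $\X$ be the open $1/n$-neighborhood of the compact set $\{(I_1(\sigma),\dots,I_n(\sigma))~|~\sigma\in\Sigma\}$. The library $u=\sigma$ is safe for $\Sw(1,2)$: its undisturbed solutions from rest stay in that compact set, and the plant is exponentially stable.

We claim that, for some $n$,
\begin{equation}\label{eq:nonzero}
\Psi(u)\neq0\quad\text{for the input $u$ of every $T$-loop.}
\end{equation}
Otherwise, for every $n$ there are a periodic input $u_n$ and a signal $\sigma_n\in\Sigma$ with $\Psi(u_n)=0$ and $|I_i(u_n)-I_i(\sigma_n)|<1/n$ for $i\leq n$. Along a subsequence, these converge to limits $u$ and $\sigma\in\Sigma$ with $\Psi(u)=0$ and $I_i(u)=I_i(\sigma)$ for all $i$. By the Weierstrass approximation theorem, $u=\sigma$ almost everywhere on $(-\infty,0)$. Hence $u\in\Sigma_T$, which contradicts Lemma~\ref{lem:map}. Fix $n$ so that \eqref{eq:nonzero} holds.

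\emph{Step 2: a sphere of signals.} Suppose that a library is safe for $\Sw(C,N_0)$ with $N_0:=4J+6$. Let $\mathcal A$ be the unit sphere of $\R\oplus V_{J+1}$. For $a=(a^0,\dots,a^{J+1})\in\mathcal A$, let $\sigma_a$ be the right-continuous version of
\[
\operatorname{sign}\Big(a^0+\operatorname{Re}\sum_{j=1}^{J+1}a^j\exp(2\pi\mathrm{i}\,jt/T)\Big).
\]
This family is continuous in $L^1$ and equivariant, and each $\sigma_a$ switches at most $2J+2$ times per period. On an interval of length $h$, any concatenation of blocks of length $MT$ therefore switches at most
\[
\frac{(2J+2)h}{T}+(2J+3)\Big(\frac{h}{MT}+2\Big)
\]
times. By \eqref{eq:J}, this is at most $N_0+h/C$ when $M$ is large. Thus Lemma~\ref{lem:isolate} applies with $a_0=(1,0)$ and provides a set $\Z$.

\emph{Step 3: the degree.} Let $N:=n+n_z$, and let $\Pi(a,\xi)$ be the undisturbed solution from $\xi$ under $\sigma_a$ at time $T/\ell$. Consider tuples $(a,\xi_0,\dots,\xi_{\ell-1})$, with indices taken modulo $\ell$. The generator $\mathsf g$ acts on them by $a\mapsto\mathsf ga$ and $(\xi_i)\mapsto(\xi_{i+1})$. Where the $\ell$ solution segments starting from $(\mathsf g^ia,\xi_i)$ exist, concatenate their inputs into a periodic input $u$, and define
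\[
H(a,\xi_0,\dots,\xi_{\ell-1}):=\Big((\Psi'(u),0),\ \big(\xi_{i+1}-\Pi(\mathsf g^ia,\xi_i)\big)_i\Big)\in W:=V_{J+1}\oplus(\R^N)^\ell.
\]
This map is continuous and equivariant. Its zeros correspond to the periodic pairs with $\Psi'(u)=0$.

Let $\Z^+$ consist of the zeros with $\Psi_0(u)>0$ and $(\mathsf g^ia,\xi_i)\in\Z$ for all $i$. This set is invariant and relatively open in the zero set, and it is compact by \eqref{eq:nonzero}. It contains no tuple with $a=(-1,0)$, since there $u\equiv-1$ by Lemma~\ref{lem:isolate}. Stereographic projection from $(-1,0)$ identifies the rest of $\mathcal A$ equivariantly with $V_{J+1}$. We may thus choose a bounded invariant open neighborhood $O\subset W$ of $\Z^+$ whose closure lies in the domain of $H$ and contains no other zeros.

The degree of $H$ on $O$ is $0$, because $H$ takes values in a proper subspace of $W$. Since $J+1<\ell$, the fixed subspace consists of the tuples with $a=(1,0)$ and $\xi_0=\dots=\xi_{\ell-1}=\xi$. On it, $H$ reduces to $\xi\mapsto\xi-\phi_1^{T/\ell}(\xi)$. The only zero of this restriction in $O$ is $\xi_1^*$, so its degree is $1$. The congruence gives $0\equiv1\pmod\ell$, a contradiction.
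\end{proof}

\section{Examples}
\label{sec:examples}

\noindent\emph{Example 1.} Dwell time, average dwell time, and arbitrary switching impose different requirements on a plant. Consider $y^{(n)}=u$ with $\U=\R$, $\X=\R^n\setminus\{0\}$, and targets $y=\pm1$.

For $n=2$, the constraint says that a vehicle may pass over a crossing but may not stop on it; compare the discussion in \cite{lamport}. Under the feedbacks $u=\pm1-y-2\dot y$, both transitions from rest avoid the origin. This exponentially stable linear system stays near those transitions under slow switching and small disturbances, so the library is safe for $\Sw(\Na,1)$ when $\Na$ is large. However, no loop has $\min y=0$, since $\dot y$ vanishes at a minimum. As $\min y$ is continuous, no continuum of loops joins the targets. By Theorem~\ref{thm:lower}, no library is safe for $\Sw(\Na,2)$, however large $\Na$ is.

For $n=3$, the family $y=\cos\pi s+\sin\pi s\,\sin\theta$ is a periodic connection. Hence one average dwell time is achievable for all chatter bounds. The set $\mathcal E$ is disconnected, so Corollary~\ref{cor:arbitrary} rules out arbitrary switching.

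\medskip
\noindent\emph{Example 2.} An input constraint alone can exclude every average dwell time. Consider the pendulum $\ddot y=-\sin y+u$ with $\X=\R^2$, $\U=(-\bar u,\bar u)$, $0<\bar u<1$, and targets $y=0$ and $y=\pi$. A continuum joining the rest loops would contain a loop with $\min y=\pi/2$. This is impossible, because $\ddot y<0$ whenever $y$ is near $\pi/2$. Thus no library for the hanging and upright positions is safe for any $\Sw(\Na,2)$.

\medskip
\noindent\emph{Example 3.} The bound of Theorem~\ref{thm:lower} can be exact. Consider
\[
\dot x_1=x_2^2-1,\qquad \dot x_2=u,\qquad \X=\R^2,\quad \U=(-1,1),
\]
with targets $x=(0,\pm1)$. We show that, for each $N_0\geq2$, the infimum of the achievable average dwell times is $2\sqrt3$.

A continuum joining the rest loops contains a loop on which $x_2$ has mean zero. Periodicity of $x_1$ forces the variance of $x_2$ to equal $1$. Let $c$ be a median of $x_2$. The sets $\{x_2>c\}$ and $\{x_2<c\}$ are unions of arcs of the time circle, each set having measure at most $T/2$. Since $|\dot x_2|\leq1$, an arc of length $h$ contributes at most $h^3/12$ to $\int(x_2-c)^2dt$. The variance is therefore at most $T^2/48$. Hence $T\geq4\sqrt3$, and Theorem~\ref{thm:lower} gives $\Na\geq2\sqrt3$.

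Conversely, let $\Na>2\sqrt3$, and choose $\nu<1$ with $\nu\Na>2\sqrt3$. Take
\[
k_{\pm1}(x)=-\nu\,S\big(x_2\mp r(x_1)\big).
\]
Here $S$ is smooth, odd, and nondecreasing, with $S'(0)>0$ and $S=1$ on $[1/4,\infty)$. The function $r$ is smooth and nonincreasing, with $r(0)=1$, $r'(0)<0$, $r=2$ on $(-\infty,-1]$, and $r=1/2$ on $[1,\infty)$.

Let $\|d\|_\infty\leq\varepsilon$ with $\varepsilon$ small. The band $|x_2|\leq9/4$ is invariant and attracting. While $x_1\geq1$, the value $|x_2|$ falls to $3/4$ in bounded time, after which $\dot x_1\leq-7/16+\varepsilon$. Thus $x_1$ is bounded above. While $x_1\leq-1$ and the mode is constant, $x_2$ crosses $[-\sqrt3,\sqrt3]$ at most once, with speed at least $\nu-\varepsilon$. Since $\dot x_1\geq2-\varepsilon-\max\{0,3-x_2^2\}$, the increment of $x_1$ over an interval of length $h$ spent in $\{x_1\leq-1\}$ is at least
\[
(2-\varepsilon)h-\frac{4\sqrt3}{\nu-\varepsilon}\Big(N_0+1+\frac{h}{\Na}\Big).
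\]
The coefficient of $h$ is positive for small $\varepsilon$, so $x_1$ is also bounded below.

In particular, each undisturbed subsystem has bounded solutions. Its only equilibrium has a Hurwitz Jacobian. Its divergence is nonpositive everywhere and negative at that equilibrium, which any periodic orbit would enclose, so there is no periodic orbit. By the Poincar\'e--Bendixson theorem, each subsystem is globally asymptotically stable. The library is therefore safe for $\Sw(\Na,N_0)$ for every $N_0$.

\section{Conclusions}
\label{sec:conclusions}

For locally Lipschitz, time-invariant controllers without resets, and targets with controllable linearizations, the existence of a safe average dwell time with chatter bound at least two is decided by the periodic trajectories of the plant. Their periods bound every design from below. For two targets, long bursts cost at most a factor of three relative to chatter bound two, and this constant is optimal.

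Several questions are not settled here. We do not give a formula for the optimal average dwell time of a general plant, and the bound \eqref{eq:Nbar} is not optimized. Theorem~\ref{thm:three} does not treat more than two targets. Under large disturbances, Corollary~\ref{cor:global} bounds the plant state but not the clock.

\appendices

\section{}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\mathcal C$ be the continuum, with inputs taking values in a compact convex set $\U_0\subset\U$. Let $E(y,u)$ be the state at time $T$ from $x(0)=y$ under the input $u$. On uniformly bounded inputs, $E$ and its derivative in any fixed bounded input direction are continuous in the topology of $\R^n\times L^1$. By regularity and compactness, there is a finite-dimensional space $\mathcal V$ of $T$-periodic trigonometric polynomials such that $\partial_uE|_{\mathcal V}$ is onto at every point of $\mathcal C$. Its pseudoinverse $R(y,u):\R^n\to\mathcal V$ is continuous on $\mathcal C$.

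Let $u_j$ be the $j$-th Fej\'er mean of $u$. It takes values in $\U_0$, equals $u$ if $u$ is constant, and converges to $u$ in $L^1$ uniformly on $\mathcal C$. Consider the equation
\[
E\big(y,u_j+R(y,u)v\big)=y,\qquad v\in\R^n.
\]
For large $j$ and $v$ in a fixed small ball, the derivative of the left-hand side in $v$ is within $1/2$ of the identity, uniformly on $\mathcal C$. The residual at $v=0$ tends uniformly to zero. The contraction principle gives a unique solution $v$ in that ball. It is continuous on $\mathcal C$, vanishes at the rest loops, and tends uniformly to zero as $j\to\infty$.

For large $j$, the map $(y,u)\mapsto(y,u_j+Rv)$ therefore fixes the rest loops and sends $\mathcal C$ continuously into the set of loops whose input is a trigonometric polynomial of degree at most $j$ and at which $\partial_uE|_{\mathcal V}$ is onto. This set is a finite-dimensional smooth manifold, because the constraints are open and $E(y,u)-y$ is a submersion there. The rest loops lie in one of its components. A smooth curve in that component passing through the rest loop of $p$ at $s=p$ is a periodic connection.
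\end{proof}

\section{}\label{app:isolate}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Let $\mathcal R$ be the set of pairs $(a,\xi)$ with the following property: $\xi$ is the endpoint of a solution from $\xi_p^*$, with $\|d\|_\infty<\varepsilon$, under finitely many blocks $a_0,\dots,a_j$ as in the statement, and $\operatorname{dist}(a,a_j)<\delta$. By safety, $\mathcal R$ is bounded. It contains $(a_0,\xi_p^*)$.

Adding $tv/(MT)$ to a solution on its last block, with $t$ measured from the start of that block, moves the endpoint by $v$. This changes the disturbance by $O(\|v\|)$, uniformly over solutions in $\bigcup_q\M_q$. Hence $\mathcal R$ is open. Moreover, if the last block is undisturbed, its endpoint can be moved anywhere in a ball of fixed radius.

Let $(a',\xi')\in\mathcal R$ tend to $(a,\xi)\in\overline{\mathcal R}$. The undisturbed solution from $\xi'$ over the block $a'$ lies in $\M_{\sigma_{a'}(t)}$ at time $t$. By Gronwall's inequality, these solutions converge uniformly to the solution from $\xi$ over the block $a$. The latter therefore exists and lies in $\M_{\sigma_a(t)}$ for almost every $t$. Its endpoint $\xi^+$ eventually belongs to the balls just described, so $(a,\xi^+)\in\mathcal R$.

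Let $\Z$ be the set of periodic pairs in $\overline{\mathcal R}$, which is compact. For such a pair $\xi^+=\xi$, so $\Z\subset\mathcal R$, and $\Z$ is relatively open among the periodic pairs. Finally, if $\sigma_a\equiv q$, the periodic solution lies in $\M_q$, hence in the basin of $\xi_q^*$, and so it equals $\xi_q^*$.
\end{proof}

\section{}\label{app:map}

The \emph{independence complex} of a graph is the simplicial complex whose simplices are the sets of pairwise nonadjacent vertices. Kozlov \cite{kozlov} proved that, for a cycle with $3k$ vertices, it is homotopy equivalent to $S^{k-1}\vee S^{k-1}$, and for a cycle with $3k\pm1$ vertices, to $S^{k-1}$. The latter also holds for two adjacent vertices, with $k=1$.

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Let $\Sigma^j\subseteq\Sigma_T$ consist of the signals with at most $2j$ switches per period. The switching bound gives $\Sigma_T=\Sigma^{T/2}$. The map $\Psi$ is prescribed on $\Sigma^0=\{\pm1\}$, and we extend it from $\Sigma^{j-1}$ to $\Sigma^j$ for $1\leq j\leq T/2$.

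Let $\mathcal Y$ be the space of real sequences $(t_i)_{i\in\mathbb Z}$ satisfying
\[
t_{i+2j}=t_i+T,\qquad t_{i'}-t_i\geq i'-i-1\quad(i'>i),
\]
taken modulo shifts of the index by $2$. Let $\mathcal Y'\subset\mathcal Y$ consist of the sequences with $t_{i+1}=t_i$ for some $i$. To a sequence, assign the signal equal to $1$ on the intervals $[t_{2i},t_{2i+1})$ and to $-1$ elsewhere. This assignment is continuous and equivariant. It maps $\mathcal Y'$ into $\Sigma^{j-1}$, and it maps $\mathcal Y\setminus\mathcal Y'$ bijectively onto $\Sigma^j\setminus\Sigma^{j-1}$. By compactness, $\Sigma^j$ is obtained by attaching $\mathcal Y$ to $\Sigma^{j-1}$ along $\mathcal Y'$. It thus suffices to show that every equivariant map from $\mathcal Y'$ to the unit sphere $S^{2J}$ of $\R\oplus V_J$ extends equivariantly to $\mathcal Y$.

The mean of $t_1,\dots,t_{2j}$ is well defined modulo $T/j$, and $\mathsf g$ changes it by $-T/\ell$. Since $\ell$ is a prime larger than $j$, the action on $\mathcal Y$ is free. The mean also exhibits $(\mathcal Y,\mathcal Y')/\mathbb Z_\ell$ as a polyhedral bundle over a circle with fiber $(D,D')$. Here $D$ is the convex polytope of the possible gap vectors $v_i=t_{i+1}-t_i$, $i\in\mathbb Z_{2j}$, and $D'$ is the union of its faces $\{v_i=0\}$.

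Two of these faces with adjacent indices are disjoint, because $t_{i+2}-t_i\geq1$. Any family of faces with pairwise nonadjacent indices has a common point. Indeed, take
\[
t_i=\frac{T}{2j}(i+\epsilon_i),
\]
where $\epsilon_i=1$ for the chosen indices and $\epsilon_i=0$ otherwise, and use $T\geq2j$. All nonempty intersections are convex. By the nerve theorem, $D'$ is homotopy equivalent to the independence complex of a cycle with $2j$ vertices. Since $D$ is contractible, Kozlov's theorem shows that $H^q(D,D')$ vanishes, with any coefficients, for $q>(2j+1)/3$.

By the Wang exact sequence, the relative cohomology of $(\mathcal Y,\mathcal Y')/\mathbb Z_\ell$ vanishes, with any local coefficients, for $q>(2j+1)/3+1$. Because $2j\leq6J-2$, this includes every $q\geq2J+1$.

An equivariant extension is the same as an extension of a section of the associated $S^{2J}$-bundle over $\mathcal Y/\mathbb Z_\ell$. The obstructions to such an extension lie in the relative cohomology groups of degree $q$ with local coefficients $\pi_{q-1}(S^{2J})$ \cite{steenrod}. For $q\leq2J$ the coefficients are trivial, and for $q\geq2J+1$ the groups vanish by the preceding paragraph. The extension therefore exists.
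\end{proof}

\end{document}
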